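# Logarithmically Many Batches Suffice for Noise-Free Cascaded Kernelized Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study grey-box optimization of a function network when $T$ noise-free queries must be issued in $K$ batches. The network has $d$ inputs, which may enter at any layer, and each node is an unknown function of at most $d_{\max}$ variables in a Matérn-$\nu$ RKHS. Known algorithms have simple regret roughly $T^{-\nu/d}$ with one batch, and roughly $T^{-\nu/d_{\max}}$ with $T$ batches. Since a layer can only be reached through its predecessors, one might expect the faster rate to need a number of batches proportional to the depth. We show that this is true for Lipschitz layers with $\nu\le1$, but false for every $\nu>1$. In the latter case, $O(d_{\max}\log d)$ batches give simple regret $O(T^{-\nu/d_{\max}})$ on every acyclic network, whatever its depth. For chains of $m$ layers, we also prove algorithm-independent lower bounds that determine the optimal exponent of $T$, up to a constant factor, for every $K$. The optimal rate takes $\Theta(\log m)$ batches when $\nu>1$, and $\Theta(m)$ batches when $\nu\le1$.

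## 1 Introduction

Many expensive objectives are multi-stage processes in which every stage has its own controls and every intermediate result can be measured. Examples include heat treatments and pipelines of simulators (Kusakawa et al., 2022). One run of such a process is slow, but many runs can often be carried out in parallel. The duration of an experiment is then governed by the number of *batches*.

For a single noise-free function in a reproducing kernel Hilbert space (RKHS) of Matérn type, one batch already attains the optimal simple regret (Bull, 2011). Function networks are different, because the learner cannot set the input of an inner layer. It has to steer the earlier layers there, and those layers are themselves unknown.

Li & Scarlett (2024) analyzed the two extremes. The regret of their fully sequential algorithm depends on the largest dimension $d_{\max}$ of a single layer. The regret of their non-adaptive algorithm depends on the total number $d$ of controls, which grows with the depth when each stage has controls of its own. Replacing $d$ by $d_{\max}$ is the main statistical benefit of grey-box information. In this work, we ask how much adaptivity that benefit requires.

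### 1.1 Related Work

In the black-box noise-free setting, Bull (2011) established the simple regret rate $T^{-\nu/d}$. Vakili (2022) conjectured the corresponding cumulative regret. It was attained up to logarithmic factors by Salgia et al. (2024), and for GP-UCB by Iwazaki (2025); see also Liu (2026) for $\nu=d$. With noise, Li & Scarlett (2022) showed that $O(\log\log T)$ batches give near-optimal cumulative regret.

Function networks were studied by Astudillo & Frazier (2021), and regret bounds for sequential algorithms were given by Kusakawa et al. (2022), Sussex et al. (2023), and Xu et al. (2023). The closest work is Li & Scarlett (2024), whose Appendix K covers controls at intermediate layers. Combined with Iwazaki (2025), their analysis of GPN-UCB gives cumulative regret $\widetilde O(T^{1-\nu/d_{\max}})$ for $1<\nu<d_{\max}$, and hence simple regret $\widetilde O(T^{-\nu/d_{\max}})$. Their non-adaptive method gives $\widetilde O(T^{-\nu/d})$. We know of no earlier regret bound between these extremes, and of no lower bound separating them.

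In related problems, the number of rounds is nearly linear in the depth. This is the case for pointer chasing (Nisan & Wigderson, 1993), and for batched reinforcement learning with polynomially many samples (Huang et al., 2022; Zhang et al., 2022).

Our algorithm propagates mismatches between layers through their derivatives, as multiple shooting does (Bock & Plitt, 1984). Multiple shooting can evaluate each stage at any chosen state, whereas we cannot. We also use barycentric spanners (Awerbuch & Kleinberg, 2008), the determinant counting argument in Iwazaki (2025), regression under misspecification (Lattimore et al., 2020), and sparse grids (Smolyak, 1963). Our lower bounds combine the bump functions of Bull (2011) with the method of revealing one secret per round (Nemirovski, 1994).

### 1.2 Contributions

- For $\nu>1$ and every acyclic network, we attain simple regret $O(T^{-\nu/d_{\max}})$ with $O(d_{\max}\log d)$ batches. The number of batches does not depend on the depth or the number of nodes, and the regret has no logarithmic factor.
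- For $1<\nu<d_{\max}$, we attain cumulative regret $O(T^{1-\nu/d_{\max}})$ with $O(\log\log T)$ batches, again independently of the depth.
- For chains, we prove upper and lower bounds for every $K$. They show that logarithmically many batches are necessary for $\nu>1$, and that linearly many are necessary for $\nu\le1$.

| | $\nu\le1$ | $\nu>1$ |
|---|---|---|
| Fully sequential exponent | $1/(q+1)$ | $\nu/(q+1)$ |
| Exponent with $K$ batches | $\Theta(\min\{K/d,\,1/q\})$ | $\Theta(\min\{\nu^K/d,\,1/q\})$ |
| Batches for a fixed fraction of the sequential exponent | $\Theta(m)$ | $\log_\nu m+O(1)$ |
| Batches for the sequential rate | $\Theta(m)$ | $\Theta(\log m)$ |

*Table 1: Chains with $m$ layers and $q$ controls per layer, so that $d=mq$. Exponent $e$ means simple regret $T^{-e}$. The implied constants do not depend on $m$ or $K$.*

## 2 Problem Setup

We maximize a function $g$ on $\mathcal X=[0,1]^d$ that is computed by a known acyclic network of scalar nodes $1,\dots,m$. Node $i$ has parents $P_i\subseteq[i-1]$. Its input $u_i(x)\in\mathbb R^{d_i}$ consists of the outputs $z_j(x)$ for $j\in P_i$, together with a known subset of the coordinates of $x$. Thus
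$$z_i(x)=f_i(u_i(x)),\qquad g=z_m,\qquad d_{\max}=\max_i d_i .$$
A query at $x$ reveals $z_1(x),\dots,z_m(x)$ exactly.

A *$K$-batch algorithm* issues at most $T$ queries in at most $K$ batches. The points in a batch, and their number, may depend only on earlier batches and on internal randomness. Let $x^*$ maximize $g$. We use two criteria:

- **Simple regret:** $r_T^*=g(x^*)-g(x_T^*)$, where $x_T^*$ is a point returned at the end.
- **Cumulative regret:** $R_T=\sum_{t=1}^T\big(g(x^*)-g(x_t)\big)$, where exactly $T$ queries $x_1,\dots,x_T$ are made.

Constants in regret bounds, error bounds and query counts may depend on the network, the kernel, and the parameters $B$ and $L$ below. They never depend on $T$, on accuracy parameters, or on the unknown functions. The notation $\widetilde O$ also hides powers of logarithms. For batch counts, we always state what the constants depend on.

### 2.1 Kernelized Bandits

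Each $f_i$ lies in $\mathcal H_k(B)$, the ball of radius $B$ in the RKHS of the unit-variance Matérn-$\nu$ kernel on $\mathbb R^{d_i}$. In particular, $|f_i|\le B$. Following Li & Scarlett (2024), we also assume that each $f_i$ is $L$-Lipschitz. For $\nu>1$, this holds automatically for some $L$.

When $\nu>1$, we define
$$\beta=\min\{\nu-1,\tfrac12\},\qquad a=\frac{d_{\max}}{\beta},\qquad c=\frac{\beta}{\nu(1+a)},\qquad R=\max\{B,1\}. \tag{1}$$

**Lemma 1.** *Let $\nu>1$, and let $f\in\mathcal H_k(B)$ be defined on $\mathbb R^p$ with $p\le d_{\max}$.*

1. *On every cube of side $r\le1$, $f$ is within $O(r^\nu)$ of a polynomial of degree at most $\lfloor\nu\rfloor$.*
2. *The Hölder norm $\|f\|_{C^s}$ is $O(1)$ for every non-integer $s\in(0,\nu]$. In particular, $\nabla f$ is bounded and $\beta$-Hölder.*
3. *There are functions $\psi_1,\psi_2,\dots$, bounded by one and independent of $f$, such that each first partial derivative of $f$ equals $\sum_l b_l\,l^{-1/2-1/a}\psi_l$ on $[-R,R]^p$ for some $b$ with $\|b\|_2=O(1)$.*

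### 2.2 Sampling Designs

We use two standard designs. Neither depends on the values being measured, so each can be queried in one batch.

**Lemma 2 (Spanners).** *For any bounded $\varphi:\mathcal S\to\mathbb R^N$, there are at most $N$ points $x_p\in\mathcal S$ and coefficients $|\lambda_p(x)|\le2$ such that $\varphi(x)=\sum_p\lambda_p(x)\varphi(x_p)$ for all $x\in\mathcal S$.*

For the second design, take a feature map $\phi:\mathcal S\to\ell^2$ and $\rho\in(0,1]$. Starting from $V=\rho^2I$, repeatedly select a point with $\phi(x)^\top V^{-1}\phi(x)>1$ and add $\phi(x)\phi(x)^\top$ to $V$, until no such point remains. We call the selected points $x_1,\dots,x_M$ the *$\rho$-design*. The associated estimate of a function $F$ is
$$\widehat F(x)=\phi(x)^\top V^{-1}\sum_{t=1}^MF(x_t)\phi(x_t). \tag{2}$$
This is the Gaussian process posterior mean for the kernel $\langle\phi(x),\phi(x')\rangle$ and noise variance $\rho^2$.

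**Lemma 3.** *Suppose that the coordinates of $\phi$ satisfy $\phi_\iota(x)^2\le\mu_\iota$ on $\mathcal S$, where $\sum_\iota\mu_\iota^{a/(a+1)}=O(1)$. Then $M=O(\rho^{-2a})$. Moreover, if $|F-\langle\theta,\phi\rangle|\le\eta$ on $\mathcal S$, then*
$$\sup_{\mathcal S}|F-\widehat F|\le\rho\|\theta\|_2+(1+\sqrt M)\eta .$$

Lemmas 1–3 are proved in Appendix A.

### 2.3 Network Structures

- **General network:** any network as above. This includes the multi-output chains (with kernel $k\mathbf I$) and the feed-forward networks of Li & Scarlett (2024), with or without controls at intermediate layers.
- **Chain:** $x=(x^{(1)},\dots,x^{(m)})$ with $x^{(i)}\in[0,1]^q$, and $z_i=f_i(z_{i-1},x^{(i)})$. Here $m\ge2$, and $z_0=0$ is a dummy argument. Thus $d=mq$ and $d_{\max}=q+1$.

For chains, we write $e_K$ for the supremum of all $e$ such that some $K$-batch algorithm has worst-case expected simple regret $O(T^{-e})$.

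## 3 Mismatch Correction Algorithm and Regret Bounds

Throughout this section, $\nu>1$. We call known functions $\hat z_i:\mathcal S\to[-B,B]$ *$\delta$-accurate* on $\mathcal S\subseteq\mathcal X$ if $|\hat z_i-z_i|\le\delta$ on $\mathcal S$ for all $i$. We write $\hat u_i$ for $u_i$ with each $z_j$ replaced by $\hat z_j$. No regularity is required of $\mathcal S$ or $\hat z_i$.

### 3.1 One Round

Algorithm 1 uses two batches to improve the estimates at all nodes simultaneously.

> **Algorithm 1: One round of mismatch correction**
>
> **Input:** $0<\epsilon\le\delta\le1$, and estimates that are $\delta$-accurate on $\mathcal S$.
>
> 1. Set $r=\max\{\delta,\epsilon^{1/\nu}\}$, $\omega=\max\{\delta,\epsilon/\delta\}$, and $\rho=\omega^c$.
> 2. For each node $i$, partition $\mathbb R^{d_i}$ into cubes $Q$ of side $r$. On each non-empty set $\{x\in\mathcal S:\hat u_i(x)\in Q\}$, take a spanner for the monomials in $\hat u_i(x)$ of degree at most $\lfloor\nu\rfloor$. Write $\mathcal I_iF(x)=\sum_p\lambda_p(x)F(x_p)$, using the spanner of the set containing $x$.
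> 3. **First batch:** query all spanner points. Compute $\tilde z_i=\mathcal I_iz_i$ for each node, and the *mismatch* $v_{ji}=\tilde z_j-\mathcal I_iz_j$ for each $j\in P_i$.
> 4. **Second batch:** query the $\rho$-design for the features in (4) below.
> 5. Estimate each $z_i-\tilde z_i$ using (2), add $\tilde z_i$, and clip the result to $[-B,B]$.

The first batch would interpolate every node well if the predicted inputs $\hat u_i$ were correct. Since they are not, $\tilde z_i$ need not be more accurate than $\hat z_i$. However, the actual inputs at the queried points are observed, and this gives the remaining error a simple form.

**Lemma 4.** *Let $A_{ji}(x)$ be the derivative of $f_i$ with respect to $z_j$, evaluated at $\hat u_i(x)$, and let $\eta=r^\nu+\delta r^\beta$. Uniformly on $\mathcal S$, we have $v_{ji}=O(\delta)$ and*
$$z_i-\tilde z_i=\sum_{j_0\to j_1\to\cdots\to j_t=i}v_{j_0j_1}\prod_{b=1}^tA_{j_{b-1}j_b}+O(\eta), \tag{3}$$
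*where the sum is over directed paths with at least one edge that end at $i$.*

In (3), the small factors $v_{j_0j_1}$ are *known*. Each unknown factor is a function of at most $d_{\max}$ known variables, and it has positive smoothness because $\nu>1$. A product of such factors lies in a tensor product RKHS, where the number of factors does not affect the exponent of the learning rate. This is why the depth does not enter our batch counts.

Accordingly, for each directed path $\pi=(j_0,\dots,j_t)$ with $t\ge1$ and each $l\in\mathbb N^t$, we use the feature
$$\phi_{\pi,l}(x)=\frac{v_{j_0j_1}(x)}{\delta}\prod_{b=1}^t l_b^{-1/2-1/a}\,\psi_{l_b}\big(\hat u_{j_b}(x)\big). \tag{4}$$

**Lemma 5.** *Algorithm 1 makes $O(\epsilon^{-d_{\max}/\nu})$ queries, all in $\mathcal S$. Its output is $C\delta\omega^c$-accurate on $\mathcal S$, where $C$ does not depend on $\delta$, $\epsilon$ or $\mathcal S$.*

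The error thus decreases superlinearly at first, and then its exponent converges geometrically to that of $\epsilon$. A different second batch removes the last small gap.

**Lemma 6.** *Given estimates that are $\epsilon^{1-\beta/(\nu d)}$-accurate on $\mathcal X$, two batches with $O(\epsilon^{-d_{\max}/\nu})$ queries yield $O(\epsilon)$-accurate estimates.*

### 3.2 Regret Bounds

**Theorem 1 (Simple regret for general networks).** *For every $\nu>1$, there is a constant $C_\nu$, depending only on $\nu$, with the following property. On every network, a deterministic algorithm with at most $C_\nu d_{\max}\log(2d)$ batches achieves*
$$r_T^*=O(T^{-\nu/d_{\max}}).$$
*The algorithm also estimates every $z_i$ uniformly on $\mathcal X$ at this rate.*

Eliminating suboptimal points between rounds gives the following.

**Theorem 2 (Cumulative regret for general networks).** *Let $1<\nu<d_{\max}$ and $T\ge16$. On every network, a deterministic algorithm with at most $C'\log\log T$ batches achieves*
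$$R_T=O(T^{1-\nu/d_{\max}}),$$
*where $C'$ depends only on $\nu$ and $d_{\max}$.*

Lemmas 4–6 and both theorems are proved in Appendix B.

**Remark 1.** Theorem 1 tolerates measurement noise that does not propagate through the network. If each reported value has independent sub-Gaussian noise, the same number of batches gives $\mathbb E[r_T^*]=O\big((T/\log T)^{-\nu/(2\nu+d_{\max})}\big)$; see Appendix B.6. Up to the logarithm, this is the lower bound for a single noisy function of $d_{\max}$ variables (Scarlett et al., 2017).

## 4 Sharper Bounds for Chains

In a chain, the range of each layer is an interval. Long intervals allow polynomial extrapolation, and consecutive layers with short ranges can be explored together on a sparse grid. As a result, a single batch multiplies the exponent by $\nu$.

**Theorem 3 (Upper bounds for chains).** *Let $K\ge1$.*

- *When $\nu>1$, with $\gamma=\nu-\lceil\nu\rceil+1\in(0,1]$, we have*
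$$e_K\ge\min\Big\{\frac{\nu^K}{d},\ \frac{\gamma}{q+1}\Big\}.$$
- *When $\nu\le1$, there is a $K$-batch algorithm with $r_T^*=O\big(T^{-1/(1+q\lceil m/K\rceil)}\big)$.*

The proof appears in Appendix C.

## 5 Algorithm-Independent Lower Bounds

**Theorem 4 (Lower bounds for chains).** *Fix $B,L>0$ and $K\ge1$. For every $K$-batch algorithm, possibly randomized, there is a chain on which $\mathbb E[r_T^*]=\Omega(T^{-e})$, where*
$$e=\begin{cases}\displaystyle\min\Big\{\frac{8}{(1-\nu^{-1/2})^2}\cdot\frac{\nu^K}{d},\ \frac{\nu}{q+1}\Big\}&\text{when }\nu>1,\\[3mm]\displaystyle\frac1{\max\{q\lfloor(m-2)/K\rfloor,\ q+1\}}&\text{when }\nu\le1.\end{cases}$$
*The bound $\Omega(T^{-\max\{\nu,1\}/(q+1)})$ also holds for fully sequential algorithms.*

The proof appears in Appendix D. We split the chain into $K$ locks. Unless a query opens a lock, all later outputs are zero and reveal nothing, so each batch uncovers at most one more key. When $\nu\le1$, a lock passes its signal on with only a constant loss. When $\nu>1$, a smooth gate that responds to a change of size $s$ outputs only about $s^\nu$. Each lock then raises the signal to the power $\nu$, which produces the factor $\nu^K$.

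## 6 Comparison of Bounds

**Corollary 1.** *For chains, the following statements hold, with constants depending only on $\nu$, $q$ and $\tau$.*

1. *When $\nu>1$, the optimal simple regret without a batch limit is $\Theta(T^{-\nu/(q+1)})$ for each fixed chain length, and the least $K$ attaining it is $\Theta(\log m)$.*
2. *When $\nu>1$ and $\tau\in(0,1)$, the least $K$ with $e_K\ge\tau\nu/(q+1)$ is $\log_\nu m+O(1)$.*
3. *When $\nu\le1$, we have $|1/e_K-d/K|\le3q$. The least $K$ attaining the optimal rate $T^{-1/(q+1)}$ lies between $(m-2)/3$ and $m$.*

*Here the stated dependence refers to the batch counts; regret constants follow the convention of Section 2.*

*Proof.* By Theorem 4, the inequality $e_K\ge\tau\nu/(q+1)$ forces $\nu^K=\Omega(m)$. Together with Theorem 1, this proves the first statement and the lower bound in the second.

For the upper bound in the second statement, the proof of Theorem 3 gives $T^{-\gamma/(2q+2)}$-accurate estimates after $\lceil\log_\nu m\rceil$ batches, for large $T$. We can therefore start the recursion (6) in Appendix B.4 at $s=\gamma/(3\nu)$. It exceeds $\tau$ after a number of rounds that does not depend on $m$.

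The third statement follows by comparing Theorems 3 and 4. $\square$

The same two theorems give the second row of Table 1. Theorem 2 is also optimal in $T$ for chains, since returning a uniformly random query converts cumulative regret $R_T$ into expected simple regret $R_T/T$.

## 7 Conclusion

For Matérn function networks with $\nu>1$ and bounded $d_{\max}$, logarithmically many batches in the input dimension attain the rate $T^{-\nu/d_{\max}}$, and this many are necessary already for chains. At $\nu\le1$, the requirement for chains becomes linear in the depth.

Several questions remain. We identify the base of the logarithm only for chains, and we do not know whether the factor $d_{\max}$ in Theorem 1 is needed. Our results concern the rate in $T$ for a fixed network, and the regret constants can be exponential in $m$ and $d$, or larger. Some exponential dependence on the depth is unavoidable even for sequential algorithms (Li & Scarlett, 2024), but we have not optimized it. Finally, we count only queries and batches, and we do not give an efficient method for computing the designs.

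# Appendix

## A Auxiliary Results

### A.1 Proof of Lemma 1

The Matérn RKHS is the Sobolev space $H^{\nu+p/2}(\mathbb R^p)$, with an equivalent norm (Wendland, 2004, Chapter 10). Writing $\mathcal Ff$ for the Fourier transform, we thus have $\int|\mathcal Ff(\xi)|^2(1+|\xi|)^{2\nu+p}\,d\xi=O(1)$.

For part 1, split $f$ into the frequencies $|\xi|>1/r$ and $|\xi|\le1/r$. By Cauchy–Schwarz, the first piece is uniformly $O(r^\nu)$. Likewise, the derivatives of the second piece of order $n=\lfloor\nu\rfloor+1>\nu$ are $O(r^{\nu-n})$. The Taylor polynomial of the second piece therefore has the required accuracy.

Part 2 is the Sobolev embedding theorem.

For part 3, a partial derivative of $f$ is bounded in $H^{\beta+p/2}$. Multiply it by a smooth cutoff that equals one on $[-R,R]^p$ and is supported in $(-2R,2R)^p$, and extend it periodically. Let $\psi_l$ enumerate the sines and cosines of period $4R$ by increasing frequency, so that the $l$-th frequency has order $l^{1/p}$. The Fourier coefficients $\alpha_l$ satisfy $\sum_l l^{1+2\beta/p}\alpha_l^2=O(1)$. Since $1/a\le\beta/p$, we may take $b_l=l^{1/2+1/a}\alpha_l$. The series converges absolutely by Cauchy–Schwarz. $\square$

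### A.2 Proof of Lemma 2

Work in the span of $\varphi(\mathcal S)$. Among bases drawn from $\varphi(\mathcal S)$, choose one whose absolute determinant is at least half the supremum. Cramer's rule gives $|\lambda_p(x)|\le2$. $\square$

### A.3 Proof of Lemma 3

Each selected point at least doubles $\det(V/\rho^2)$. Put $t=a/(a+1)$. We apply Hadamard's inequality to finite truncations, pass to the limit, and use $\log(1+y)\le y^t/t$. After $M$ selections, this gives
$$M\log2\le\sum_\iota\log\Big(1+\frac{M\mu_\iota}{\rho^2}\Big)\le\frac1t\Big(\frac M{\rho^2}\Big)^t\sum_\iota\mu_\iota^t .$$
Since $t/(1-t)=a$, the procedure stops with $M=O(\rho^{-2a})$.

Write $F(x_n)=\langle\theta,\phi(x_n)\rangle+\zeta_n$ with $|\zeta_n|\le\eta$, and let $\hat\theta=V^{-1}\sum_nF(x_n)\phi(x_n)$. Then
$$\hat\theta-\theta=V^{-1}\Big(-\rho^2\theta+\sum_n\zeta_n\phi(x_n)\Big).$$
Since $V$ dominates both $\rho^2I$ and $\sum_n\phi(x_n)\phi(x_n)^\top$, we get $\|\hat\theta-\theta\|_V\le\rho\|\theta\|_2+\sqrt M\eta$. At termination, $\|\phi(x)\|_{V^{-1}}\le1$ for all $x\in\mathcal S$, and Cauchy–Schwarz completes the proof. $\square$

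## B Analysis of Mismatch Correction (Algorithm 1)

Since $\epsilon\le\delta\le1$, we have $r\le\delta^{1/\nu}$ and $r^\nu\le\epsilon+\delta^\nu$. Using $\beta/\nu\le\min\{1,\nu-1\}$, we obtain
$$\eta\le\epsilon+\delta^\nu+\delta^{1+\beta/\nu}\le3\delta\,\omega^{\beta/\nu}\le3\delta. \tag{5}$$

### B.1 Proof of Lemma 4

Fix a node $i$ and a point $x\in\mathcal S$, and write $E=u_i-\hat u_i$, so that $E=O(\delta)$. Let $x'$ be either $x$ or one of the spanner points that $\mathcal I_i$ uses at $x$. Because $\delta\le r$, the segment from $\hat u_i(x')$ to $u_i(x')$ lies within $O(r)$ of $\hat u_i(x)$. Part 2 of Lemma 1 therefore gives
$$z_i(x')=f_i(\hat u_i(x'))+\nabla f_i(\hat u_i(x))^\top E(x')+O(\delta r^\beta).$$

Take this identity at $x'=x$, and subtract its combination over the spanner points with weights $\lambda_p(x)$. The absolute weights sum to $O(1)$, so the remainder stays $O(\delta r^\beta)$. The other two terms are handled as follows:

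- The operator $\mathcal I_i$ reproduces polynomials in $\hat u_i$ of degree at most $\lfloor\nu\rfloor$. By part 1 of Lemma 1, the first term contributes $O(r^\nu)$.
- In particular, $\mathcal I_i$ reproduces $\hat u_i$, so $E-\mathcal I_iE=u_i-\mathcal I_iu_i$. The control coordinates of this vector are zero. Its other coordinates are $z_j-\mathcal I_iz_j$ for $j\in P_i$, and these are $O(\delta)$.

Hence
$$z_i-\tilde z_i=\sum_{j\in P_i}A_{ji}\,(z_j-\mathcal I_iz_j)+O(\eta).$$
Together with (5), this shows that $z_i-\tilde z_i=O(\delta)$ at every node. By the definition of the mismatch,
$$z_j-\mathcal I_iz_j=(z_j-\tilde z_j)+v_{ji},$$
so $v_{ji}=O(\delta)$ as well. Substituting the last display into the previous one and using induction on $i$ gives (3), because the $A_{ji}$ are bounded. $\square$

### B.2 Proof of Lemma 5

Each $\hat u_i$ takes values in $[-R,R]^{d_i}$. The first batch thus has $O(r^{-d_{\max}})=O(\epsilon^{-d_{\max}/\nu})$ points.

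By Lemma 4, the features satisfy $\phi_{\pi,l}^2\le\mu_{\pi,l}$, where $\mu_{\pi,l}=O(1)\prod_bl_b^{-1-2/a}$. There are finitely many paths, and
$$\sum_{l\ge1}\big(l^{-1-2/a}\big)^{a/(a+1)}=\sum_{l\ge1}l^{-(a+2)/(a+1)}<\infty .$$
So Lemma 3 applies. Since $ac\le\beta/\nu$ and $\omega\ge\sqrt\epsilon$, the size of the second batch is
$$M=O(\omega^{-2ac})=O(\epsilon^{-\beta/\nu})=O(\epsilon^{-d_{\max}/\nu}).$$

Now expand each derivative in (3) using part 3 of Lemma 1. This gives $z_i-\tilde z_i=\langle\theta_i,\phi\rangle+O(\eta)$. On a path ending at $i$, the block of $\theta_i$ is $\delta$ times a tensor product of sequences of bounded norm, and all other blocks are zero. Thus $\|\theta_i\|_2=O(\delta)$.

By Lemma 3 and (5), the new error is
$$O\big(\rho\delta+\rho^{-a}\delta\,\omega^{\beta/\nu}\big)=O(\rho\delta),$$
where we used $\omega^{\beta/\nu}=\rho^{1+a}$. Clipping cannot increase the error. $\square$

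### B.3 Proof of Lemma 6

Put $t=\epsilon^{1/(\nu d)}$ and $\delta=\epsilon t^{-\beta}$, which is the assumed accuracy. Since $\beta\le\nu-1$, we have $\delta\le\epsilon^{1/\nu}\le t$. Run Steps 1–3 of Algorithm 1. Then $r=\epsilon^{1/\nu}$, and $\eta\le\epsilon+\delta t^\beta=2\epsilon$.

Partition $\mathcal X$ into $O(t^{-d})=O(\epsilon^{-1/\nu})$ cubes of side at most $t$. On each cube, the Lipschitz map $u_i$ varies by $O(t)$. Hence $\hat u_i$ varies by $O(t+\delta)=O(t)$, and each $A_{ji}$ varies by $O(t^\beta)$.

Let $v(x)$ be the vector of all mismatches. By Lemma 4, for each node $i$ and cube $Q$ there is a fixed vector $b_{i,Q}$ such that
$$z_i(x)-\tilde z_i(x)=\langle b_{i,Q},v(x)\rangle+O(\delta t^\beta+\eta)=\langle b_{i,Q},v(x)\rangle+O(\epsilon),\qquad x\in Q .$$

In the second batch, query a spanner for $v$ on each cube, and interpolate $z_i-\tilde z_i$ with its coefficients. Each spanner has $O(1)$ points. The linear term is reproduced exactly, so the error is $O(\epsilon)$. $\square$

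### B.4 Proof of Theorem 1 (Simple Regret)

Let $\epsilon$ be small. The first batch is a grid of $O(\epsilon^{-1/\nu})$ points. Since every $z_i$ is Lipschitz, we can make the grid fine enough that nearest-neighbor interpolation is $\epsilon^{1/(\nu d)}$-accurate.

Write the current accuracy as $\delta=\epsilon^s$, starting from $s=1/(\nu d)$. Apply Algorithm 1 with $\mathcal S=\mathcal X$ as long as $s<1-\beta/(\nu d)$. In these rounds, $\omega=\epsilon^{\min\{s,1-s\}}\le\epsilon^{\beta/(\nu d)}$, so $C\omega^{c/2}\le1$ for small $\epsilon$. Lemma 5 then justifies the update
$$s\leftarrow s+\frac c2\min\{s,1-s\}. \tag{6}$$

This update either multiplies $s$ by $1+c/2$, or multiplies $1-s$ by $1-c/2$. In both cases, the ratio $s/(1-s)$ grows by a factor of at least $1+c/2$. The ratio starts above $1/(\nu d)$, and it is below $\nu d/\beta$ whenever another round is run. After the loop, Lemma 6 gives accuracy $O(\epsilon)$. By (1), the total number of batches is at most
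$$3+2\left\lceil\frac{\log(\nu^2d^2/\beta)}{\log(1+c/2)}\right\rceil\le C_\nu d_{\max}\log(2d).$$

The total number of queries is at most $C_1\epsilon^{-d_{\max}/\nu}$, where $C_1$ depends only on known parameters. Choose $\epsilon=(C_1/T)^{\nu/d_{\max}}$, and return a point at which $\hat z_m$ is within $\epsilon$ of its supremum. Its regret is $O(\epsilon)$. If $T$ is too small for this argument, the claim follows from $|z_i|\le B$ by enlarging the constant. $\square$

### B.5 Proof of Theorem 2 (Cumulative Regret)

Let $D=d_{\max}/\nu>1$, $\epsilon_*=T^{-1/D}$, and $\zeta=(1-1/D)/2$. Fix a constant $\omega_0\le1/e$ with $\max\{C,2\}\,\omega_0^{c\zeta/2}\le1$. A grid of constant size gives accuracy $\delta=\omega_0$ on $\mathcal S=\mathcal X$, at a cost of $O(1)$ regret. We then repeat the following steps, stopping early if $T$ queries have been made.

1. Keep only those $x\in\mathcal S$ with $\hat z_m(x)\ge\sup_{\mathcal S}\hat z_m-2\delta$.
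2. If $\delta<\epsilon_*/\omega_0$, spend all remaining queries on one point of $\mathcal S$.
3. Otherwise, run Algorithm 1 with $\epsilon=\delta(\epsilon_*/\delta)^\zeta$. Then set $\delta\leftarrow\delta\,\omega_*^{c\zeta/2}$, where $\omega_*=\max\{\delta,\epsilon_*/\delta\}$.

In Step 3, we have $\omega\le\omega_*^\zeta$ and $\omega_*\le\omega_0$. By Lemma 5, the new $\delta$ is a valid accuracy, and it is at most half the old one. Step 1 therefore always keeps $x^*$, and it leaves only points with regret at most $4\delta$.

The regret of one round is
$$O(\delta\epsilon^{-D})=O\big(T\epsilon_*\,(\epsilon_*/\delta)^{(D-1)/2}\big).$$
These terms sum to $O(T\epsilon_*)$, since $\delta\ge\epsilon_*$ and $\delta$ at least halves in each round. Step 2 also costs $O(T\epsilon_*)$.

To count the rounds, write $\delta=\epsilon_*^s$. The update is (6) with $c\zeta$ in place of $c$. Whenever Step 3 is run, $\omega_*\le1/e$ implies $\min\{s,1-s\}\ge1/\log T$. Tracking $s/(1-s)$ as before, there are at most $1+2\log\log T/\log(1+c\zeta/2)$ rounds. $\square$

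### B.6 Proof of Remark 1

Suppose that every observed value in the proof of Theorem 1 is perturbed by at most $\epsilon$. Then $\tilde z_i$ and $v_{ji}$ change by $O(\epsilon)$. Since $\epsilon\le\eta$ and $\epsilon\le\delta$, Lemma 4 still holds. The perturbations in the second batch are absorbed into the terms $O(\eta)$ and $O(\epsilon)$ in Appendices B.2 and B.3, and those in the initial grid are of lower order.

Now repeat each query $O(\epsilon^{-2}\log T)$ times within its batch, and average. By a union bound, all perturbations are at most $\epsilon$ with probability at least $1-1/T$. On the complementary event, we stop if the budget is exhausted, and the regret is at most $2B$. Solving $\epsilon^{-2-d_{\max}/\nu}\log T=\Theta(T)$ gives the claim. $\square$

## C Upper Bounds for Chains (Proof of Theorem 3)

Let $\mathcal R_j=z_j(\mathcal X)$, with $\mathcal R_0=\{0\}$. By continuity, each $\mathcal R_j$ is an interval. We call $(x^{(1)},\dots,x^{(j)})$ a *prefix* of length $j$.

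### C.1 The Case $\nu>1$

Let $\ell=\lceil\nu\rceil-1\ge1$, fix $\gamma'\in(0,\gamma)$, and put $\nu'=\ell+\gamma'$. By Lemma 1 and the chain rule, the layers and their compositions are bounded in $C^{\nu'}$.

After each batch, our estimates are the layer outputs of an arbitrary chain, with layers $f'_i\in\mathcal H_k(B)$, that agrees with all observations. The first batch is a regular grid of $\Theta(T)$ points. The estimation errors are bounded in $C^{\nu'}$ and vanish on the grid. By piecewise polynomial interpolation, they are $O(T^{-\nu'/d})$.

We claim that, given $\delta$-accurate estimates, one batch of $\widetilde O(\delta^{-1-q\nu'/\gamma'})$ queries yields accuracy $\widetilde O(\delta^{\nu'})$.

**Sparse grids.** Let $Q_l$ be piecewise constant interpolation on the dyadic cubes of side $2^{-l}$ in $[0,1]^q$. Put $\Delta_l=Q_l-Q_{l-1}$, with $Q_{-1}=0$. For functions of $t\le m$ control vectors, define
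$$S_N=\sum_{l_1+\dots+l_t\le N}\Delta_{l_1}\otimes\dots\otimes\Delta_{l_t}.$$
This operator uses $\widetilde O(2^{qN})$ points, and its norm for the supremum norm is at most $(2N+2)^t$. On a bounded $\gamma'$-Hölder function, $\Delta_l$ has size $O(2^{-\gamma'l})$. Summing the omitted terms shows that $S_N$ has error $\widetilde O(2^{-\gamma'N})$ on a product of such functions, one for each control vector. We choose $N$ so that $2^{-\gamma'N}=\Theta(\delta^{\nu'})$.

**The batch.** Partition $\mathbb R$ into intervals of length $\delta$. For each $j<m$, and each interval meeting the range of $\hat z_j$, choose one prefix whose predicted output lies in that interval. There are $O(1/\delta)$ such prefixes, and their true outputs form a $3\delta$-net $\mathcal N_j$ of $\mathcal R_j$.

For every $i>j$, query each of these prefixes followed by every point of the sparse grid for $(x^{(j+1)},\dots,x^{(i)})$. The remaining controls are arbitrary. This batch has the claimed size.

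**The error.** Let $f'_1,\dots,f'_m$ be consistent with the new data. Since these functions are Lipschitz, induction over the layers reduces the claim to
$$(f_i-f_i')\big(z_{i-1}(x),x^{(i)}\big)=\widetilde O(\delta^{\nu'})\qquad\text{for all }i\text{ and }x. \tag{7}$$

Call an interval *long* if its length is at least $7\ell\delta$. Fix $i$, and let $j<i$ be the largest index such that $\mathcal R_j$ is long, with $j=0$ if there is none. View the left side of (7) as a function $F(z,y)$ of $z=z_j\in\mathcal R_j$ and $y=(x^{(j+1)},\dots,x^{(i)})$.

First fix $z\in\mathcal N_j$. The function $F(z,\cdot)$ is a composition of $f_{j+1},\dots,f_{i-1}$ and $f_i-f_i'$. Every map in this composition except the first receives its state argument from an interval of length $O(\delta)$. Replace each such map by its Taylor polynomial of degree $\ell$ in the state, centered at a fixed point of that interval. The total error is $O(\delta^{\nu'})$, since these polynomials are Lipschitz on bounded sets.

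The Taylor coefficients, and the function $f_{j+1}(z,\cdot)$, are bounded $\gamma'$-Hölder functions of a single control vector. Expanding the composition gives a sum $G$ of $O(1)$ products of such functions, with $F(z,\cdot)-G=O(\delta^{\nu'})$. When $i=j+1$, we simply take $G=F(z,\cdot)$. By consistency, $F(z,\cdot)$ vanishes on the sparse grid. Hence
$$F(z,\cdot)=(G-S_NG)+(I-S_N)\big(F(z,\cdot)-G\big)=\widetilde O(\delta^{\nu'}).$$

This proves (7) if $j=0$. Otherwise, every $z\in\mathcal R_j$ lies in a subinterval of $\mathcal R_j$ of length $7\ell\delta$. Take $\ell+1$ equally spaced points spanning this subinterval, and move each to a nearest point of $\mathcal N_j$. The resulting points are $\delta$-separated and within $O(\delta)$ of $z$, so their Lagrange weights at $z$ are $O(1)$. Since $F(\cdot,y)$ is bounded in $C^{\nu'}$, interpolation at these points has error $O(\delta^{\nu'})$. This proves (7), and hence the claim.

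**Iteration.** For $\delta=T^{-s}$, the batch has size $o(T)$ whenever $s<\gamma'/(\gamma'+q\nu')$. We may take $\gamma'$ arbitrarily close to $\gamma$. Thus, if all exponents below $s$ are attainable for uniform estimation with $K$ batches, then $K+1$ batches attain all exponents below
$$\nu\min\Big\{s,\frac{\gamma}{\gamma+q\nu}\Big\}\ge\min\Big\{\nu s,\frac\gamma{q+1}\Big\}.$$
Starting from $s=\nu/d$ and returning a maximizer of $\hat z_m$ proves the result. $\square$

### C.2 The Case $\nu\le1$

Split the layers into at most $K$ consecutive blocks of at most $\lceil m/K\rceil$ layers each, and fix $r\le1$. Before each block, we hold $O(1/r)$ prefixes whose true outputs form an $O(r)$-net of the current range. Initially, we hold only the empty prefix.

In one batch, extend every prefix by an $r$-grid of the controls of the block. By Lipschitz continuity, the observed outputs form an $O(r)$-net of the range at the end of the block. Keeping one output per interval of length $r$ restores the invariant.

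After the last block, the best observed point has regret $O(r)$. The number of queries is $O(r^{-1-q\lceil m/K\rceil})$, which gives the result. $\square$

## D Lower Bounds on Simple Regret (Proof of Theorem 4)

### D.1 Building Blocks

Let $h:\mathbb R^{q+1}\to[0,1]$ be smooth, with $h(0)=1$ and $h(u)=0$ for $\|u\|_2\ge1$. Put $\bar\nu=\max\{\nu,1\}$. Rescaling the Fourier transform gives $\|h(\cdot/s)\|_k=O(s^{-\nu})$ for $s\le1$.

For a sufficiently small constant $c_0\in(0,1)$, the following functions therefore lie in $\mathcal H_k(B)$ and are $L$-Lipschitz:

- every translate of $c_0s^{\bar\nu}h(\cdot/s)$ with $s\le1$;
- the functions of $(z,y)\in[0,1]^{q+1}$ given by a constant in $[0,c_0]$, or by $c_0y_1$, $c_0z$, $\pm c_0z(y_1-\frac12)$, or $c_0ze^{-\|y-\theta\|_2^2}$ with $\theta\in[0,1]^q$, each extended using a fixed smooth cutoff.

### D.2 Fully Sequential Algorithms

This is the argument of Bull (2011), applied at the second layer. Let layer 1 output $c_0x^{(1)}_1$, and let layers $3,\dots,m$ apply $z\mapsto c_0z$. Pack $2(T+1)$ disjoint balls of radius $s=\Theta(T^{-1/(q+1)})$ into $[0,c_0]\times[0,1]^q$. Let $f_2$ be the bump of height $c_0s^{\bar\nu}$ on a uniformly random ball.

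Run the algorithm with $f_2=0$. With probability at least $1/2$, its queries and its returned point all miss the random ball. In that case the true run is identical, and the regret is $\Omega(s^{\bar\nu})=\Omega(T^{-\bar\nu/(q+1)})$.

### D.3 One Lock per Batch

The remaining hard chains share the following layout. Layer 1 outputs a constant, and it is followed by $K$ blocks. Any spare layers apply $z\mapsto c_0z$. The last layer outputs $\sigma c_0z_{m-1}(x^{(m)}_1-\frac12)$, where $\sigma$ is a uniformly random sign.

Block $b$ has $m_b$ *key layers*. Partition their joint control space $[0,1]^{qm_b}$ into at least $2T$ cubes of side $2w_b$, where
$$w_b=\tfrac12\big\lceil(2T)^{1/(qm_b)}\big\rceil^{-1}.$$
The *key* $\theta_b$ is the center of a uniformly random cube. The keys and the sign are independent, and the layers of block $b$ depend on no random variable other than $\theta_b$.

A query *opens* block $b$ if its controls for the key layers lie in the interior of that cube. Both constructions below have the following properties:

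- If a query does not open block $b$, then the output of that block and all later outputs are zero.
- The largest possible output of block $K$ is a number $H$ that does not depend on the keys.

**Lemma 7.** *For such random chains, every $K$-batch algorithm has $\mathbb E[r_T^*]=\Omega(H)$.*

*Proof.* Fix the internal randomness of the algorithm. Consider a simulated run in which, during batch $b$, the output of block $b$ and all later outputs are reported as zero. We stop this run if it would exceed $T$ queries or $K$ batches.

The simulated answers in batch $b$ depend only on $\theta_1,\dots,\theta_b$. The queries in batch $b$ therefore depend only on $\theta_1,\dots,\theta_{b-1}$, and given these keys, each query opens block $b$ with probability at most $1/(2T)$. So with probability at least $1/2$, there is no $b$ such that a query in batch $b$ opens block $b$. This event does not depend on $\sigma$.

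On this event, induction on $b$ shows that the true run equals the simulated run for both signs. The same point is thus returned for both signs. The two objectives are negatives of each other, and both have maximum $\Theta(H)$. Their regrets at a common point therefore average to $\Theta(H)$. $\square$

### D.4 Hard Chains for $\nu>1$

Let layer 1 output $H_1=c_0$. Suppose that the input of block $b$ lies in $[0,H_b]$ and can equal $H_b$. Each key layer applies $(z,y)\mapsto c_0ze^{-\|y-\theta\|_2^2}$, where $\theta$ is its part of $\theta_b$.

The output of the key layers then has maximum $Z_b=c_0^{m_b}H_b$. If the block is not opened, this output is at most $Z_be^{-w_b^2}\le Z_b-s_b$, where $s_b=Z_bw_b^2/2$. The block ends with one further layer, the *gate*
$$(z,y)\mapsto c_0s_b^\nu\,h\Big(\frac{(z-Z_b,\,y)}{s_b}\Big).$$
The gate vanishes for $z\le Z_b-s_b$, and its maximum $H_{b+1}=c_0s_b^\nu$ is attained at $(Z_b,0)$. Every layer after the first maps $z=0$ to zero, so both required properties hold.

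Since $H_{b+1}=\Theta\big((H_bT^{-2/(qm_b)})^\nu\big)$, we obtain
$$H=H_{K+1}=\Theta(T^{-e'}),\qquad e'=\sum_{b=1}^K\frac{2\nu^{K+1-b}}{qm_b}.$$

Put $t=\nu^{-1/2}$, and first suppose that $m\ge8K$. Choose $m_b=\lceil\frac m2(1-t)t^{b-1}\rceil$. The construction needs at most $2+2K+m/2\le m$ layers, and
$$e'\le\frac{4\nu^K}{d(1-t)}\sum_{b\ge1}t^{b-1}=\frac{4\nu^K}{d(1-t)^2}.$$
Lemma 7 and Appendix D.2 now give the theorem.

If instead $m<8K$, we use $Kt^{2(K-1)}\le\sum_{b=0}^{K-1}t^b\le(1-t)^{-2}$ to get
$$\frac{8\nu^K}{d(1-t)^2}\ge\frac{\nu}{q}\cdot\frac{1}{Kt^{2(K-1)}(1-t)^2}\ge\frac\nu q .$$
The minimum in the theorem then equals $\nu/(q+1)$, and Appendix D.2 suffices.

### D.5 Hard Chains for $\nu\le1$

Let $m'=\lfloor(m-2)/K\rfloor$. If $m'=0$, Appendix D.2 suffices. Otherwise, let every block consist of $m'$ key layers and no gate, and write $w$ for the common value of $w_b$.

Put $s_i=c_0^iw$, and let layer 1 output $s_1$. Key layer $i$ applies
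$$(z,y)\mapsto s_i\,h\Big(\frac{(z-s_{i-1},\,y-\theta)}{s_{i-1}}\Big),$$
where $\theta$ is its part of the key. This is an admissible bump, since $s_i=c_0s_{i-1}$.

The layer vanishes when $z=0$ or $\|y-\theta\|_\infty\ge w$, and it attains its maximum $s_i$ at $(s_{i-1},\theta)$. Both required properties thus hold, with $H=\Theta(w)=\Theta(T^{-1/(qm')})$. Lemma 7 and Appendix D.2 complete the proof. $\square$
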